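# Splitting the continuous variable: a short proof for the mixing set with two coefficients

Claude

*Autonomous unpublished manuscript*

## Model:

$$X=\{(s,x,y)\in\mathbb R\times\mathbb Z^n\times\mathbb Z^m:\ s+a_1x_i\ge b_i\ (i\in N_1),\quad s+a_2y_j\ge d_j\ (j\in N_2)\}.$$

Here $N_1=\{1,\dots,n\}$ and $N_2=\{1,\dots,m\}$ are nonempty, $a_1,a_2$ are positive integers, and $b_i,d_j$ are real.

Agra and Constantino [1, 2] describe $P=\operatorname{conv}(X)$ by the mixing inequalities of each block of constraints together with their *extended-circuit inequalities*. They decompose $X$, apply Balas's projection theorem for unions of polyhedra [3], and analyse the projection cone. (My account of [2] relies on its abstract.) Günlük and Pochet [6] had treated one coefficient, and Constantino, Miller and Van Vyve [5] two divisible coefficients.

The proof below needs no decomposition, projection cone or analysis of facets. We write $s$ as a sum of two nondecreasing functions of $s$, give one to each block, and add two mixing inequalities. The best way to split $s$ is read from the sign of a periodic step function, and the sign changes of that function are the vertices of the circuit. The argument consists of Propositions 1 and 2, the separation criterion and Theorem 1. Theorem 2 only checks that the resulting inequalities are those of [1].

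The "trivial inequalities" of [1] are understood to be the one-block mixing inequalities, as in [2], and some misprints in the formulas of [1] are corrected. The need for both adjustments is shown below.

Three ideas are borrowed. Proposition 1 is the mixing argument of [6], combined with the rounding that defines the Lovász extension [7]; see [9] for the link between the two. The infimum in Proposition 2 is a $c$-transform, as in optimal transport [8]. The step function in Theorem 1 adapts the difference of distribution functions used for transport on a circle [4].

**Notation:** Let $g=\gcd(a_1,a_2)$, where $g=1$ is allowed, and let $\mathbf 1$ be an all-ones vector. After translating the integer variables and renumbering them, we may assume

$$b_1\le\dots\le b_n\le b_1+a_1,\qquad d_1\le\dots\le d_m\le d_1+a_2.\tag{1}$$

Put $\xi(x)=\max_i(b_i-a_1x_i)$ and $\eta(y)=\max_j(d_j-a_2y_j)$. The constraints of $X$ then read $s\ge\max\{\xi(x),\eta(y)\}$. The set $X$ is invariant under translation by $\pm\ell$, where $\ell=(a_1a_2,-a_2\mathbf 1,-a_1\mathbf 1)$.

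A **splitting** is a pair of nondecreasing functions $\sigma,\tau:\mathbb R\to\mathbb R$ such that

$$\sigma(t)+\tau(t)=t\qquad\text{and}\qquad \sigma(t+g)-\sigma(t)\ \text{ does not depend on } t.$$

Let $S_1\subseteq N_1$ and $S_2\subseteq N_2$ be nonempty. For $i\in S_1$, put $b_i^-=b_{i'}$ if $i'$ is the predecessor of $i$ in $S_1$, and $b_i^-=b_{\max S_1}-a_1$ if $i=\min S_1$. Define $d_j^-$ likewise from $S_2$ and $a_2$. We consider the inequality

$$s+\sum_{i\in S_1}\big(\sigma(b_i)-\sigma(b_i^-)\big)x_i+\sum_{j\in S_2}\big(\tau(d_j)-\tau(d_j^-)\big)y_j\ \ge\ \sigma(b_{\max S_1})+\tau(d_{\max S_2}).\tag{2}$$

The splittings $(\mathrm{id},0)$ and $(0,\mathrm{id})$ are called **trivial**, and so are their inequalities (2). These are the mixing inequalities of a single block. Singleton sets give the constraints of $X$.

For a real vector $(x^*,y^*)$ and $\theta$ uniform in $[0,1)$, put $x^\theta=\lfloor x^*+\theta\mathbf 1\rfloor$ and $y^\theta=\lfloor y^*+\theta\mathbf 1\rfloor$. These integer vectors take finitely many values, and their means are $x^*$ and $y^*$. Define

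$$\Phi(\sigma,\tau)=\mathbb E\big[\sigma(\xi(x^\theta))+\tau(\eta(y^\theta))\big].$$

**Proposition 1:** *(a) Every inequality (2) is valid for $X$.*

*(b) Given $(x^*,y^*)$, there are nonempty sets $S_1,S_2$ such that, for every splitting, inequality (2) at $(s^*,x^*,y^*)$ reads $s^*\ge\Phi(\sigma,\tau)$. Moreover, modulo $g$, each value of $\xi(x^\theta)$ is some $b_i$ with $i\in S_1$, and each value of $\eta(y^\theta)$ is some $d_j$ with $j\in S_2$.*

*Proof.* (a) Put $v_t=\sigma(b_t)-\sigma(b_t^-)\ge0$ for $t\in S_1$, and $L(x)=\sigma(b_{\max S_1})-\sum_{t\in S_1}v_tx_t$. The $v_t$ sum to the constant $c=\sigma(\cdot+a_1)-\sigma(\cdot)$. For $x\in\mathbb Z^n$, let $i$ be the last index of $S_1$ at which $\min_{t\in S_1}x_t$ is attained. For $t\in S_1$ we have $x_t\ge x_i$, and $x_t\ge x_i+1$ if $t>i$. Hence

$$L(x)\le\sigma(b_{\max S_1})-cx_i-\sum_{t\in S_1,\,t>i}v_t=\sigma(b_i-a_1x_i)\le\sigma(\xi(x)).\tag{3}$$

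The corresponding affine function $M$ of the second block satisfies $M(y)\le\tau(\eta(y))$. On $X$ we get $L(x)+M(y)\le\sigma(s)+\tau(s)=s$, which is (2).

(b) Let $i(\theta)$ be the last index of $N_1$ at which $x^\theta$ is smallest. By (1), $\xi(x^\theta)=b_{i(\theta)}-a_1x^\theta_{i(\theta)}$. Let $S_1$ be the set of values of $i(\theta)$.

Take $t<t'$ in $S_1$. The integer $x^\theta_{t'}-x^\theta_t$ differs from $x^*_{t'}-x^*_t$ by less than $1$, so it is confined to two consecutive values. It is at least $1$ when $i(\theta)=t$, and at most $0$ when $i(\theta)=t'$. It is therefore always $0$ or $1$.

Consequently, for $i=i(\theta)$ and $t\in S_1$, we have $x^\theta_t=x^\theta_i$ if $t\le i$, and $x^\theta_t=x^\theta_i+1$ if $t>i$. So (3) holds with equality at every $x^\theta$, and averaging gives $L(x^*)=\mathbb E\,\sigma(\xi(x^\theta))$. Choose $S_2$ in the same way. ∎

**Proposition 2:** *If $s+vx+wy\ge\alpha$ is valid for $X$, then some splitting satisfies*

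$$\sigma(\xi(x))+vx\ge\alpha\quad(x\in\mathbb Z^n),\qquad \tau(\eta(y))+wy\ge0\quad(y\in\mathbb Z^m).\tag{4}$$

*Proof.* Put $\mu=\sum_jw_j/a_2$. Invariance under $\pm\ell$ forces $\sum_iv_i=(1-\mu)a_1$. Let $x,y$ be integer vectors and $z\in g\mathbb Z$. Write $z=a_2k-a_1h$ with $h,k\in\mathbb Z$. The point

$$\big(\max\{\xi(x),\eta(y)-z\}-a_1h,\ \ x+h\mathbf 1,\ \ y+k\mathbf 1\big)$$

lies in $X$, and the valid inequality at this point reads

$$\max\{\xi(x),\eta(y)-z\}+\mu z+wy\ \ge\ \alpha-vx.\tag{5}$$

Define

$$\sigma(t)=\inf_{y\in\mathbb Z^m,\ z\in g\mathbb Z}\big(\max\{t,\eta(y)-z\}+\mu z+wy\big),\qquad\tau(t)=t-\sigma(t).$$

The functions under the infimum are nondecreasing and 1-Lipschitz in $t$, and by (5) the infimum is finite at $t=\xi(0)$. Thus $\sigma$ is finite, nondecreasing and 1-Lipschitz, and so $\tau$ is nondecreasing. Substituting $z-g$ for $z$ gives $\sigma(t+g)=\sigma(t)+(1-\mu)g$. Hence $(\sigma,\tau)$ is a splitting.

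The first part of (4) follows from (5). Taking $z=0$ gives $\sigma(\eta(y))\le\eta(y)+wy$, which is the second part. ∎

**Separation:** *A point $(s^*,x^*,y^*)$ belongs to $P$ exactly when $s^*\ge\Phi(\sigma,\tau)$ for every splitting.*

*Proof.* Necessity follows from Proposition 1.

For sufficiency, note first that $P$ is a polyhedron. Given a point of $X$, lower $s$ as far as possible, then lower $x$ and $y$ as far as possible, and translate by a multiple of $\ell$ so that $0\le s<a_1a_2$. Now $s$ is congruent modulo $g$ to some $b_i$ or $d_j$, and it determines $x$ and $y$. So the resulting points form a finite set $T$, and $P=\operatorname{conv}(T)+\mathbb R\ell+\mathbb R_+^{1+n+m}$.

In a valid inequality the coefficient of $s$ is nonnegative. If it is zero, all coefficients are zero, because $X$ projects onto $\mathbb Z^{n+m}$. It therefore suffices to check the valid inequalities $s+vx+wy\ge\alpha$. For such an inequality, average (4) over $(x^\theta,y^\theta)$ to obtain

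$$s^*\ge\Phi(\sigma,\tau)\ge\alpha-vx^*-wy^*.\qquad∎$$

It remains to maximize $\Phi$. Following [1], let $G$ be the bipartite digraph on $N_1$ and $N_2$ that has, for all $i\in N_1$ and $j\in N_2$, a forward arc $(i,j)$ and a backward arc $(j,i)$, with weights

$$\vec r_{ij}=(b_i-d_j)\bmod g,\qquad \overleftarrow r_{ji}=(d_j-b_i)\bmod g.$$

A **$g$-circuit** is a directed circuit $C$ whose weights are positive and sum to $g$. Its vertex sets are denoted $V_1\subseteq N_1$ and $V_2\subseteq N_2$. (The formula in [1] gives weight $g$ instead of $0$ when $b_i\equiv d_j$. Such an arc lies on no $g$-circuit under either convention.)

Place vertex $i$ at $b_i$ and vertex $j$ at $d_j$ on the circle $\mathbb R/g\mathbb Z$. The weight of an arc is the distance from its tail to its head in the decreasing direction. A $g$-circuit thus goes round the circle exactly once. It partitions the circle into intervals $[d_j,b_i)$, one for each forward arc, and intervals $[b_i,d_j)$, one for each backward arc. Let $\Omega_C$ be the union of the intervals of the first kind, viewed as a periodic subset of $\mathbb R$. The **splitting of $C$** is

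$$\sigma_C(t)=\int_0^t\chi_{\Omega_C},\qquad\tau_C(t)=t-\sigma_C(t),$$

where $\chi$ denotes an indicator function.

**Theorem 1:** *Fix $(x^*,y^*)$ and take $S_1,S_2$ from Proposition 1(b). The maximum of $\Phi$ is attained by a trivial splitting or by the splitting of a $g$-circuit with $V_1\subseteq S_1$ and $V_2\subseteq S_2$.*

*Proof.* In any splitting, $\sigma$ is nondecreasing and 1-Lipschitz. It is therefore an indefinite integral of a $g$-periodic function $\sigma'$ with values in $[0,1]$. For every real $z$,

$$\sigma(z)-\sigma(0)=\int_0^g\sigma'(t)\Big\lceil\frac{z-t}g\Big\rceil\,dt.$$

Indeed, this is clear for $0\le z<g$, and both sides increase by $\sigma(g)-\sigma(0)$ when $z$ increases by $g$. Since $\tau=\mathrm{id}-\sigma$, we obtain

$$\Phi(\sigma,\tau)=\mathbb E\,\eta(y^\theta)+\int_0^g\sigma'(t)D(t)\,dt,\qquad D(t)=\mathbb E\Big\lceil\frac{\xi(x^\theta)-t}g\Big\rceil-\mathbb E\Big\lceil\frac{\eta(y^\theta)-t}g\Big\rceil.$$

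The function $D$ is a $g$-periodic, right-continuous step function that does not depend on the splitting. So $\Phi$ is maximized by taking $\sigma'=\chi_\Omega$, where $\Omega=\{t:D(t)>0\}$. If $\Omega$ is $\mathbb R$ or empty, this gives a trivial splitting.

Otherwise $\Omega$ and its complement cut the circle into finitely many alternating intervals of positive length. By Proposition 1(b), $D$ can jump up only at points $d_j$ with $j\in S_2$, and down only at points $b_i$ with $i\in S_1$. Each interval of $\Omega$ therefore starts at such a $d_j$ and ends at such a $b_i$. Choose one corresponding vertex for each endpoint. Read in decreasing order round the circle, these vertices form a $g$-circuit $C$ with $\Omega_C=\Omega$. ∎

**Example 1.** Take the data of [1]: $a_1=33$, $a_2=55$, $b=(40,43,48)$ and $d=(25,30,33)$, so that $g=11$. The circuit that visits $b_1,d_1,b_2,d_2$ in this order has weights $4,4,2,1$, and $\Omega_C=[3,7)\cup[8,10)$ modulo $11$. The values of $\sigma_C$ at the $b_i$ are $22,24,25$, and those of $\tau_C$ at the $d_j$ are $13,14,15$. Also $\sigma_C(t+33)=\sigma_C(t)+18$ and $\tau_C(t+55)=\tau_C(t)+25$. For $S_1=S_2=\{1,2\}$, inequality (2) is

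$$s+16x_1+2x_2+24y_1+y_2\ge38.$$

**Extended-circuit inequalities:** In [1] these are defined by a linear system followed by a recursion, in a numbering for which $1\in V_1$ and $1\in V_2$. Any $g$-circuit can be put in this position by cyclic renumbering: replace $(x_1,b_1)$ by $(x_1+1,b_1+a_1)$, move this index to the end, and repeat, and do likewise for $y$. Each step preserves (1) and the weights. It also preserves (2): the coefficients are unchanged, and both sides increase by the coefficient of the shifted variable.

Let $\vec p_{ij}=\lceil(d_j-b_i)/g\rceil$ and $\overleftarrow p_{ji}=\lceil(b_i-d_j)/g\rceil$, so that

$$d_j=b_i-\vec r_{ij}+g\,\vec p_{ij},\qquad b_i=d_j-\overleftarrow r_{ji}+g\,\overleftarrow p_{ji}.\tag{6}$$

For unknowns $(\alpha,v,w,u)$, put $F_i=\sum_{t>i}v_t$, $H_j=\sum_{t>j}w_t$ and

$$\vec\Delta_{ij}=b_i+\vec p_{ij}u+F_i+H_j-\alpha,\qquad\overleftarrow\Delta_{ji}=d_j+\overleftarrow p_{ji}(g-u)+F_i+H_j-\alpha.$$

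The *circuit inequality* $s+vx+wy\ge\alpha$ of $C$ is given by the system

$$\begin{gathered}\sum_iv_i=\frac{a_1}g(g-u),\qquad\sum_jw_j=\frac{a_2}g\,u,\\ v=0\text{ outside }V_1,\qquad w=0\text{ outside }V_2,\qquad\Delta=0\text{ on the arcs of }C.\end{gathered}\tag{7}$$

Now let $S_1\supseteq V_1$ and $S_2\supseteq V_2$. For $i\notin V_1$ and $j\notin V_2$ respectively, put

$$\alpha(i)=\min_{j\in V_2}\min\{\vec\Delta_{ij},\overleftarrow\Delta_{ji}\},\qquad\beta(j)=\min_{i\in V_1}\min\{\vec\Delta_{ij},\overleftarrow\Delta_{ji}\}.$$

For $i>1$ let $p(i)=\max\{t\in V_1:t<i\}$. With sums running over $t\in S_1$, define

$$v'_i=\begin{cases}\alpha(i)-\sum_{p(i)<t<i}v'_t&\text{if }i\in S_1\setminus V_1,\\[2pt] v_i-\sum_{p(i)<t<i}v'_t&\text{if }i\in V_1\setminus\{1\},\\[2pt] v_1-\sum_{t>\max V_1}v'_t&\text{if }i=1.\end{cases}$$

Define $w'$ likewise from $w$ and $\beta$. The *extended-circuit inequality* is

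$$s+\sum_{i\in S_1}v'_ix_i+\sum_{j\in S_2}w'_jy_j\ \ge\ \alpha+\sum_{i\in S_1,\ i>\max V_1}v'_i+\sum_{j\in S_2,\ j>\max V_2}w'_j.\tag{8}$$

The printed formulas of [1] have floors in $\vec p,\overleftarrow p$, a minimum in $p(i)$, and no upper limit on the sum for the last circuit vertex. We have followed the worked example of [1] on these points. They also sum $\alpha(t),\beta(t)$ instead of $v'_t,w'_t$ in the first case of the recursion and on the right of (8). This can give invalid inequalities, as the continuation of Example 1 shows.

**Theorem 2:** *Let $C$ be a $g$-circuit, numbered so that $1\in V_1$ and $1\in V_2$. System (7) has exactly one solution. It satisfies $v,w\ge0$, $0\le u\le g$, and $\Delta\ge0$ on all arcs of $G$. For all $S_1\supseteq V_1$ and $S_2\supseteq V_2$, inequality (8) is inequality (2) for the splitting of $C$.*

*Proof. Uniqueness.* Each vertex of $C$ lies on one forward and one backward arc of $C$. Summing (6) over $C$ therefore shows that the numbers $\vec p,\overleftarrow p$ of its arcs add up to $1$. Subtract the sum of the backward equations $\Delta=0$ from the sum of the forward ones. All unknowns cancel except $u$, which has coefficient $1$, so $u$ is determined.

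Consecutive arcs of $C$ now determine the differences of $F$ on $V_1$ and of $H$ on $V_2$. These differences give $v_i$ and $w_j$ for $i,j>1$. The first line of (7) gives $v_1$ and $w_1$, and any arc of $C$ gives $\alpha$.

*Existence.* Write $(\sigma,\tau)=(\sigma_C,\tau_C)$ and $u=\tau(g)\in[0,g]$. Take $(\alpha,v,w)$ from (2) with the sets $V_1,V_2$. Then $v,w\ge0$, and the first line of (7) holds by telescoping.

Put $e_i=0$ for $i\in V_1$ and $e_i=\sigma(b_i)-\sigma(b_{p(i)})$ otherwise. Define $f_j$ likewise from $\tau$, $d$ and $V_2$. Telescoping gives $F_i+H_j-\alpha=e_i+f_j-\sigma(b_i)-\tau(d_j)$. By (6),

$$\begin{aligned}\vec\Delta_{ij}&=e_i+f_j+\big[\tau(b_i)-\tau(b_i-\vec r_{ij})\big],\\ \overleftarrow\Delta_{ji}&=e_i+f_j+\big[\sigma(d_j)-\sigma(d_j-\overleftarrow r_{ji})\big].\end{aligned}\tag{9}$$

The numbers $e_i,f_j$ and both brackets are nonnegative. On an arc of $C$ all three terms vanish, because $\tau$ is constant on each forward interval and $\sigma$ is constant on each backward interval. So (7) holds.

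*Extension.* Let $i\notin V_1$. On the circle, $b_i$ lies in an interval of $C$, and one endpoint of that interval is a $d_j$ with $j\in V_2$. For this $j$, the first bracket in (9) vanishes if the interval is forward, and the second vanishes if it is backward. Hence $\alpha(i)=e_i$. In the same way $\beta(j)=f_j$.

The leading term in each of the first two cases of the recursion is thus $\sigma(b_i)-\sigma(b_{p(i)})$. By induction, $v'_i=\sigma(b_i)-\sigma(b_i^-)$ for $i\in S_1\setminus\{1\}$, with predecessors taken in $S_1$. In particular,

$$\sum_{t\in S_1,\ t>\max V_1}v'_t=\sigma(b_{\max S_1})-\sigma(b_{\max V_1}),$$

which gives $v'_1=\sigma(b_1)-\sigma(b_{\max S_1}-a_1)$. The same holds for $w'$. Since $\alpha=\sigma(b_{\max V_1})+\tau(d_{\max V_2})$, the right side of (8) equals that of (2). ∎

**Example 1 (cont.)** For the same circuit and $S_1=S_2=\{1,2,3\}$, formula (2) gives directly the last inequality computed in [1]:

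$$s+15x_1+2x_2+x_3+23y_1+y_2+y_3\ge40.$$

The circuit through $b_1$ and $d_1$ alone has $\alpha=33$, $\beta(2)=1$ and $\beta(3)=4$. With $S_1=\{1\}$ and $S_2=\{1,2,3\}$ it gives

$$s+12x_1+31y_1+y_2+3y_3\ge37.$$

This is tight at the point $s=-26$, $x=(2,3,3)$, $y=(1,2,2)$ of $X$. The uncorrected right side $\alpha+\beta(2)+\beta(3)=38$ would cut that point off.

The trivial inequalities must also include more than the constraints of $X$. For the system $s+4x_1\ge0$, $s+4x_2\ge2$, $s+6y_1\ge0$ there is no $g$-circuit. The point $(s,x_1,x_2,y_1)=(0,0,\tfrac12,0)$ satisfies the three constraints but violates the mixing inequality $s+2x_1+2x_2\ge2$.

**Theorem 3 (Agra and Constantino):** *For positive integers $a_1,a_2$ and real $b,d$, the polyhedron $P$ is the solution set of the trivial (one-block mixing) inequalities and the extended-circuit inequalities (8) of all $g$-circuits.*

*Proof.* All these inequalities have the form (2), by definition or by Theorem 2, so they are valid by Proposition 1(a).

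Conversely, let $(s^*,x^*,y^*)$ satisfy them. Take $S_1,S_2$ from Proposition 1(b) and a maximizing splitting from Theorem 1. The resulting inequality (2) is either trivial or, by Theorem 2, an extended-circuit inequality. At the given point it reads $s^*\ge\max\Phi$. By the separation criterion, the point lies in $P$. ∎

If $g=1$ and $b,d$ are integral, there are no $g$-circuits and the mixing inequalities alone describe $P$, as also found in [2].
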